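# Tails of Curved and Flat Polynuclear Growth in $d+1$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare curved and flat growth in the polynuclear growth (PNG) model on a substrate of any dimension $d$. For centrally symmetric convex islands we prove that the lower large deviations of the height have a rate function at speed $t^{d+1}$, and that the flat rate is exactly $2^d$ times the droplet rate. For round islands we then assume that the droplet height, minus its linear growth, has a limit law on a scale $t^\beta$, $0<\beta<1$, which takes both signs. This assumption is unproved for $d\ge2$. Under it, this law and every subsequential limit law of the flat height have the tail exponents $1/(1-\beta)$ and $(d+1)/(1-\beta)$. Their upper tail constants agree and their lower tail constants differ by the factor $2^d$. Hence the laws are not Gaussian and differ in shape.

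---

A surface growing by local random rules becomes rough, and its fluctuations remember the macroscopic shape. For the Kardar–Parisi–Zhang (KPZ) class [1] in one dimension this was found by Prähofer and Spohn [2], using the PNG model and results on random permutations [3,4]. A droplet and a flat surface share the exponent $\beta=1/3$, but their heights follow the GUE and the GOE Tracy–Widom law, respectively. The difference is plain in the tails. In the units of [2] both upper tails decay as $\exp(-4x^{3/2}/3)$. The lower tail decays as $\exp(-x^3/12)$ for the droplet and as $\exp(-x^3/6)$ for the flat surface.

The letter [2] ends with an outlook on higher dimensions, where no mapping to random matrices is known. Simulations in $2+1$ dimensions show distinct non-Gaussian laws [5,6], and scaling arguments predict their tail exponents [7]. Analytic results are mostly confined to $d=1$. There the droplet rate function is explicit [8], and Ganguly and Hegde [9] obtained the tail exponents for general last passage models from curvature and concentration hypotheses. Smith and Meerson [10] related flat to curved growth by time reflection in the weak noise theory, and lower tails for other initial data follow from integrability [11]. For first passage percolation, the existence of a rate function at volume order was proved in the plane by Basu, Ganguly, and Sly [12], whose idea of copying small tiles we use. Higher dimensions are treated in [13].

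In this letter we show that the factor two between the GOE and GUE tails does not depend on integrability. It is the case $d=1$ of a factor $2^d$. We prove this without any scaling hypothesis for large deviations. We then show that it passes to the limit laws whenever the droplet has the scaling form of [2].

Fix a norm $|\cdot|$ on $\mathbb R^d$ and put $D=d+1$. Islands are nucleated at the points of a Poisson process of density one in $\mathbb R^d\times\mathbb R$. An island of age $s$ is a ball of radius $s$, and islands in the same layer merge. As in [2], the height is the ground state energy of a directed polymer. A *path* is a function of time with speed at most one. For $z=(y,s)$ and $z'=(y',s')$, let $L(z,z')$ be the largest number of nucleation events visited during $(s,s']$ by a path from $z$ to $z'$. If there is no such path, $L=-\infty$. The droplet and the flat height above the origin have the laws of
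$$h(t)=L(0,(0,t)),\qquad H(t)=\max_y L(0,(y,t)).$$

We write $c,C$ for positive constants which may change from line to line. The expected number of sets of $k$ events lying on one path from the origin before time $t$ is $C^kt^{Dk}/(Dk)!$. Thus
$$P\{H(t)\ge k\}\le (Ct/k)^{Dk}.\tag{1}$$
By superadditivity $h(t)/t$ converges in $L^1$ to a velocity $v\in(0,\infty)$, compare [14]. An event is *decreasing* if it is preserved under the removal of points. Harris' inequality [15] states that $P(A\cap B)\ge P(A)P(B)$ for decreasing $A,B$.

**Theorem 1.** *For every $d\ge1$, every norm, and $0<\delta<v$, there is $I(\delta)\in(0,\infty)$ such that, as $t\to\infty$,*
$$-\log P\{h(t)\le(v-\delta)t\}\sim I(\delta)\,t^D,\qquad -\log P\{H(t)\le(v-\delta)t\}\sim 2^dI(\delta)\,t^D .$$

To reach the scale of typical fluctuations we need a hypothesis on the droplet alone.

**(S)** *The norm is Euclidean. For some $\beta\in(0,1)$ the family $t^{-\beta}(h(t)-vt)$, $t\ge1$, is tight, and each of its subsequential limit laws as $t\to\infty$ charges both $(0,\infty)$ and $(-\infty,0)$.*

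For $d=1$ this holds by [3]. For $d\ge2$ it is open. We put $p=D/(1-\beta)$.

**Theorem 2.** *Assume (S).*

*(a) The family $t^{-\beta}(H(t)-vt)$, $t\ge1$, is tight. Every subsequential limit $\chi$ of either family satisfies*
$$-\log P\{\chi>x\}\asymp x^{1/(1-\beta)},\qquad -\log P\{\chi<-x\}\asymp x^{p}\qquad(x\to\infty).$$
*Moreover $I(\delta)\asymp\delta^p$ as $\delta\to0$.*

*(b) Suppose in addition that $t^{-\beta}(h(t)-vt)$ converges in law to $\chi$. Then there are $c_\pm\in(0,\infty)$ such that $\chi$ and every subsequential flat limit $\chi'$ have the following asymptotics as $x\to\infty$.*

| | curved ($\chi$) | flat ($\chi'$) |
|---|---|---|
| $-\log P\{\,\cdot>x\}\sim$ | $c_+x^{1/(1-\beta)}$ | $c_+x^{1/(1-\beta)}$ |
| $-\log P\{\,\cdot<-x\}\sim$ | $c_-x^{(d+1)/(1-\beta)}$ | $2^dc_-x^{(d+1)/(1-\beta)}$ |

By (a) none of these laws is Gaussian. One consequence needs no hypothesis: for round islands there is no $\beta>0$ for which $t^{-\beta}(h(t)-vt)$ converges to a nondegenerate Gaussian. In (b), the lower tail constant divided by the $D$-th power of the upper one is invariant under shifts and changes of scale. It is $2^d$ times larger for $\chi'$ than for $\chi$, so the two laws differ in shape. The relation $I(\delta)\asymp\delta^p$ generalizes the third order phase transition discussed in [2].

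Half of the factor $2^d$ is elementary, compare [16] for the stochastic heat equation. Cutting a path at the middle time bounds $h(2t)$ by the sum of two independent copies of $H(t)$. Therefore
$$P\{H(t)\le k\}^2\le P\{h(2t)\le2k\}.\tag{2}$$
For the other half we describe a slow droplet by a function which bounds the gain of all paths. We show that such functions can be averaged at no extra cost in probability. Averaging over translates makes the function smooth, so that it can be dilated, and doubling the time multiplies the cost by $2^D$. Averaging with the time reflection makes it constant at the middle time. The first half then describes a slow flat surface at half the cost.

The averaging rests on the following device, which is related to lamination and to cluster swapping for random surfaces [17].

**Lemma 1.** *Given $m\in\mathbb N$ and $M>0$, there is a random function $\Phi:\mathbb R^m\to\mathbb R$ with the following properties.*

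*(i) $|\Phi(\mathbf x)-m^{-1}\sum_j x_j|\le2M$.*

*(ii) $\Phi(\mathbf x')-\Phi(\mathbf x)\ge\min_j(x_j'-x_j)$.*

*(iii) For any given cube of side $2r$, with probability at least $1-2m^2r/M$ there is an index $j$ such that $\Phi(\mathbf x)-x_j$ is constant on the cube. It can be chosen so that each value of $j$ has probability at most $1/m$.*

*Proof.* Let $\omega_1,\dots,\omega_m$ be uniform on $[0,M)$ and $\nu$ uniform on $\{0,\dots,m-1\}$, all independent. Set
$$\Phi(\mathbf x)=\max\Big\{\lambda:\ \sum_j\lfloor (x_j+\omega_j-\lambda)/M\rfloor\ge\nu\Big\}.$$
Each summand is within one of $(x_j-\lambda)/M$, which gives (i). The function $\Phi$ is nondecreasing and commutes with adding a constant to all coordinates, which gives (ii).

The sum drops by one at each of the points $x_j+\omega_j+Mk$, $k\in\mathbb Z$, and $\Phi(\mathbf x)$ is one of them. At the center of the cube these points are more than $2r$ apart with the probability stated in (iii). They then do not cross as $\mathbf x$ moves in the cube, so $\Phi$ keeps the same label $(j,k)$. As $\nu$ runs through its values, $\Phi$ runs through $m$ consecutive points, one for each $j$. ∎

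Both theorems are proved in one setting. We work along a sequence of pairs $(t,\delta)$ with $t\to\infty$ and $0<\delta<v$, together with numbers $N\to\infty$. Time is measured in units of $t$ and space in units of $t\sqrt\delta$. A path of rescaled duration $r$ which visits $j$ events has *weight* $(j-vrt)/(\delta t)$. Thus $h(t)\le(v-\delta)t$ says that all paths from $0$ to $(0,1)$ have weight at most $-1$.

Let $n$ be a power of two. The times in $\mathbb Z/n$ cut space-time into *slabs* and a path into *steps*. The $i$-th step has weight $\ell_i$ and *range* $u_i$, its largest distance in the maximum norm from its starting position. A step from $z$ to $z'$ is *$\eta$-dominated* by $f$ if its weight is at most $f(z')-f(z)+\eta$. A continuous function $f$ on $\mathbb R^d\times(0,1)$ has *cost at most $N$* if, for all $n$, $\eta>0$, and $R$,
$$-\log P\{\text{all steps in }[-R,R]^d\times(0,1)\text{ are $\eta$-dominated by }f\}\le(1+o(1))N.$$

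We call the sequence *tame* if there is an integer $C_0$ with the following property. Let $\alpha,\varepsilon>0$ and let $n$ be large enough. Far enough along the sequence there is, for every $K\in\mathbb N$, a decreasing event $G$ with $-\log P(G)\le C(nK)^D$, on which every path from the origin of duration $K$ and weight at least $-K$ satisfies
$$\sum_iu_i\le C_0K,\qquad\sum_{i:\,u_i>\alpha}(1+u_i+\ell_i^+)\le\varepsilon K.\tag{3}$$
A sequence with constant $\delta$ is tame, since $u_i\le C/(n\sqrt\delta)$.

**Proposition 2.** *Let the sequence be tame and let $f$ have cost at most $N$. Suppose that $\liminf_{s\to0}[f(0,s)-f(0,1-s)]>\theta$ for some $\theta\in(0,1)$. Then, uniformly in $K\in\mathbb N$,*
$$\begin{aligned}-\log P\{h(Kt)\le(v-\theta\delta)Kt\}&\le(1+o(1))K^DN,\\ -\log P\{H(Kt)\le(v-\theta\delta)Kt\}&\le(2^d+o(1))K^DN.\end{aligned}\tag{4}$$

*Proof.* We use parameters $s_0,\rho,\varepsilon,b,g,a,1/n,\eta$. They are negative powers of two, each small in terms of the preceding ones. None depends on $K$ or on the position in the sequence. The function $f$ is evaluated only on a compact set determined by $s_0$ and $C_0$.

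Let $\bar f(z)$ be the average of $f$ over the cube of side $\rho$ centered at $z$. It is continuously differentiable, and $\theta_1=\bar f(0,s_0)-\bar f(0,1-s_0)>\theta$. For the droplet put
$$K'=\frac K{1-2s_0},\qquad\zeta(y,s)=\Big(\frac y{K'},\,s_0+\frac s{K'}\Big),\qquad F=K'\,\bar f\circ\zeta .$$
Then $\nabla F=\nabla\bar f\circ\zeta$ and $F(0,K)-F(0,0)\le-\theta_1K$.

Divide $[-C_0K,C_0K]^d\times[0,K]$ into cubes $Q$ of side $b$, called *tiles*. Let $Q^+$ be $Q$ widened in space by $\varepsilon b$ on each side. Let $z_Q$ be the center of $Q$, and let $\zeta_Q$ be a point of $\varepsilon a\mathbb Z^d\times\mathbb Z/n$ nearest to $\zeta(z_Q)$. Divide $[-\rho/2,\rho/2]^D$ into cubes of side $g$ with centers $e_1,\dots,e_m$. With $M=b^2$ in Lemma 1, define
$$f_j(z)=f(z-z_Q+\zeta_Q+e_j),\qquad F_Q=\Phi(f_1,\dots,f_m).$$
Within distance $b$ of $Q$, the function $F_Q(z)$ equals $\bar f(z-z_Q+\zeta_Q)$ up to $3b^2$. Since $\nabla\bar f$ is uniformly continuous, $F_Q-F$ oscillates there by $o(b)$ as $b\to0$, uniformly in $Q$ and $K$.

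A *cell* is the part of a slab above a cube of side $a$ with center in $\varepsilon a\mathbb Z^d$. For each tile choose at random a coset of $(1-\varepsilon)a\mathbb Z^d$ in $\varepsilon a\mathbb Z^d$. Select the cells centered on this coset which lie in the time interval of $Q$ and meet $Q^+$. Call a step *short* if its range is at most $\alpha=\varepsilon a/2$, and *long* otherwise. A short step in the time interval of $Q$ which starts in $Q^+$ stays in a selected cell. Let $E$ be the event that $G$ occurs and that, for each $Q$, all steps within its selected cells are $\eta$-dominated by $F_Q$.

We first show that the droplet is slow on $E$. Take a path from the origin of duration $K$ and weight at least $-K$. Group its short steps into runs. A run is assigned to the tile $Q$ in which it starts. It ends at a long step, at the top of $Q$, or at the first step starting outside $Q^+$. By (3) there are at most $\varepsilon K+K/b+C_0K/(\varepsilon b)$ runs.

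The weight of a run is at most the increment of $F$, plus $o(b)$, plus $\eta$ per step. By (3) the long steps together exceed their increments of $F$ by at most $C_f\varepsilon K$, where $C_f$ depends only on $\bar f$ and $C_0$. Hence the weight of the path is at most
$$F(\text{endpoint})-F(0,0)+K\Big[C_f\varepsilon+\frac{o(b)}{\varepsilon b}+n\eta\Big].\tag{5}$$
The bracket is less than $\theta_1-\theta$. Thus $h(Kt)\le(v-\theta\delta)Kt$ on $E$.

Next we estimate $P(E)$. For a cell $V$ in the compact set above, put
$$\kappa(V)=-\log P\{\text{all steps in $V$ are $\eta$-dominated by }f\}.$$
Let $\mu$ be the measure with mass $\varepsilon^d\kappa(V)$ at the center of each such $V$. Cells centered on one coset of $a\mathbb Z^d$ are independent, and there are $\varepsilon^{-d}$ cosets. So the total mass satisfies $\|\mu\|\le(1+o(1))N$.

For a cell $V$ selected for $Q$, write $\kappa_j=\kappa(V-z_Q+\zeta_Q+e_j)$. By Lemma 1(ii) and Harris' inequality, the constraint imposed on $V$ has probability at least $\exp(-\sum_j\kappa_j)$. In the situation of Lemma 1(iii) it has probability $e^{-\kappa_j}$. That situation fails with probability at most $\varepsilon/m$, because $a$ and $1/n$ are small. Average over $\Phi$ and the cosets, and apply Harris' inequality again. For some choice of $\Phi$ and the cosets we obtain
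$$-\log P(E)\le C(nK)^D+(1+C\varepsilon)\sum_Q\frac1m\sum_j\mu(Q_0+\zeta_Q+e_j),\tag{6}$$
where $Q_0$ is the cube of side $(1+4\varepsilon)b$ centered at the origin.

Fix a point $z$. For each tile, $z$ lies in $Q_0+\zeta_Q+e_j$ for a fraction at most $((1+5\varepsilon)b/\rho)^D$ of the indices $j$. This fraction vanishes unless $\zeta(z_Q)$ lies in the cube of side $\rho+4b$ centered at $z$. The points $\zeta(z_Q)$ lie on a lattice of spacing $b/K'$, so at most $((\rho+5b)K'/b)^D$ tiles contribute. The double sum in (6) is therefore at most $(1+C\varepsilon)K'^D\|\mu\|$. Since $N\to\infty$ and $s_0,\varepsilon$ are arbitrarily small, the first bound in (4) follows.

For the flat surface put $f^*(y,s)=-f(y,1-s)$. Time reflection maps paths to paths, because the islands are centrally symmetric. Domination by $f^*$ in a cell thus has the same probability as domination by $f$ in the mirror cell. Repeat the construction with $(\bar f+\bar f^*)/2$ in place of $\bar f$, with the $2m$ translates of $f$ and $f^*$, and with $K'=2K/(1-2s_0)$. Now $\zeta$ maps time $K$ to time $1/2$. Hence $F(y,K)=0$ for all $y$, while $F(0,0)\ge\theta_1K$. By (5), $H(Kt)\le(v-\theta\delta)Kt$ on $E$.

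In (6) the factor $1/m$ becomes $1/2m$, and $z$ is counted by the tiles for which $\zeta(z_Q)$ is near $z$ or near its mirror image. Only times below $1/2$ occur. The parts of the two cubes below time $1/2$ have total height $\rho+4b$, so the two counts add up to at most $((\rho+6b)K'/b)^D$. The double sum is at most $\frac12(1+C\varepsilon)K'^D\|\mu\|$, which gives the second bound. ∎

The function $f$ will be obtained by compactness.

**Lemma 3.** *Suppose that for each $n$ there is an event $A_n$ with $-\log P(A_n)\le(1+o(1))N$, on which a random function $\varphi_n$ $0$-dominates all steps in $B_n\times(0,1)$. Here the boxes $B_n$ increase to $\mathbb R^d$, and $\varphi_n$ is defined at the times in $\mathbb Z/n$ and bounded by a constant depending only on $n$. Suppose that on compact subsets of $\mathbb R^d\times(0,1)$ the $\varphi_n$ have a common deterministic bound and modulus of continuity, up to an error which vanishes uniformly as $n\to\infty$. Then, along a subsequence, some locally uniform limit $f$ of realizations of the $\varphi_n$ has cost at most $N$.*

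*Proof.* Round the values of $\varphi_n$ on the grid of mesh $1/n$ to multiples of $1/n$. The number of outcomes depends only on $n$. We may therefore restrict $A_n$ to the most likely outcome $\psi_n$, since $N\to\infty$. Along a diagonal subsequence, each $\psi_n$ is eventually constant. By the Arzelà–Ascoli theorem a subsequence of the $\psi_n$ converges to a continuous $f$. Given $n_0,\eta,R$, take $n$ large in this subsequence. On $A_n$ every step of duration $1/n_0$ in $[-R,R]^d\times(0,1)$ is $0$-dominated by $\varphi_n$, and hence $\eta$-dominated by $f$. ∎

*Proof of Theorem 1.* Define $I(\delta)$ as the lower limit of $-t^{-D}\log P\{h(t)\le(v-\delta)t\}$. It is finite, because the region accessible to the paths is empty with probability $e^{-Ct^D}$.

To see that it is positive, fix $\tau$ with $Eh(\tau)\ge(v-\delta/4)\tau$ and a small $\varepsilon$. Take $ct^d$ vertical lines in $|y|\le\varepsilon t$, at mutual distances above $\tau$. Cut each into segments of duration $\tau$ between the times $\varepsilon t$ and $(1-\varepsilon)t$. The values of $L$ on all these segments are independent copies of $h(\tau)$. If $h(t)\le(v-\delta)t$, the sum along every line is at most $(v-\delta)t$. For one line this has probability at most $e^{-ct}$, so $I(\delta)>0$.

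Now fix a small $\gamma>0$ and put $T=(1+\gamma)^{1+d/D}t$. Let $A$ be the event that no trajectory of speed at most $1+\gamma$ from $0$ to $(0,(1+\gamma)t)$ visits more than $(v-\delta)T$ events. A volume preserving linear map shows that $P(A)=P\{h(T)\le(v-\delta)T\}$. Choose the sequence so that $-\log P(A)\sim N=I(\delta)T^D$.

In the next two paragraphs space and time are both measured in units of $t$. Let $A_n$ be the event that $A$ occurs and that no path in $[-n,n]^d\times[0,1]$ visits more than $C_2t/n^2$ events between consecutive times in $\mathbb Z/n^2$. Such pieces of paths are covered by finitely many cones of height $2/n^2$. By (1), the second condition has probability tending to one for a constant $C_2$ independent of $n$. Harris' inequality gives $P(A_n)\ge P(A)/2$.

Consider paths from the origin in this box which may also jump in space at the times in $\mathbb Z/n$, the first and last included. Let $\varphi_n(z)$ be the supremum, over those ending at $z$, of
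$$t^{-1}(\text{number of events visited})-\Lambda J .$$
Here $J$ is the total length of the jumps and $\Lambda=C_2/\gamma^2$. The function $\varphi_n$ is $\Lambda$-Lipschitz in space and vanishes at the origin. On $A_n$ its increment over a time $1/n$ lies in $[0,(\Lambda+C_2)/n]$. The function $(\varphi_n-vs)/\delta$ $0$-dominates all steps in the box.

We claim that on $A_n$
$$\varphi_n(0,1)\le(v-\delta)T/t+4C_2/n.\tag{7}$$
It suffices to consider a jumping path of nonnegative value, for which $J\le\gamma^2$. Let it rest at $y=0$ after time $1$. A pursuer copies its continuous motion and, in addition, closes the gap at speed $\gamma$. The pursuer has speed at most $1+\gamma$. It is off the path during at most $n+1$ intervals of total length at most $J/\gamma\le\gamma$. It therefore arrives at $(0,1+\gamma)$, and it misses at most $C_2t(J/\gamma+4/n)$ events. Since $\Lambda\ge C_2/\gamma$, the definition of $A$ yields (7).

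Given $\theta<1$, take $\gamma$ small. By (7) and Lemma 3 there is an $f$ to which Proposition 2 applies. For one fixed large $t$ and all $K\in\mathbb N$ we get
$$-\log P\{h(Kt)\le(v-\theta\delta)Kt\}\le(1+C\gamma)I(\delta)(Kt)^D,$$
and the same for $H$ with an additional factor $2^d$.

For $t_1\le t_2$, emptying the additional region gives
$$P\{h(t_2)\le k\}\ge e^{-C(t_2^D-t_1^D)}P\{h(t_1)\le k\},$$
and likewise for $H$. Given $t_2$, let $t_1=Kt$ be maximal with $(v-\theta\delta)t_1\le(v-\delta)t_2$. Let $t_2\to\infty$, then $\gamma\to0$, then $\theta\to1$. The upper limits of the two rates are at most $I(\delta)$ and $2^dI(\delta)$. By (2) the lower limit of the flat rate is at least $2^dI(\delta)$. ∎

We turn to Theorem 2. From now on we assume (S), and we return for a while to the original units. Put $\xi=(1+\beta)/2$. The *excess* of a path is the number of events visited minus $v$ times its duration. The maximal excess from $z$ to $z'$ is $\tilde L(z,z')=L(z,z')-v(s'-s)$. By Lorentz invariance, $L(z,z')$ has the law of $h(\tau)$, where $\tau^2=(s'-s)^2-|y'-y|^2$. We have
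$$\frac{|y'-y|^2}{2(s'-s)}\le(s'-s)-\tau\le\frac{|y'-y|^2}{s'-s}.\tag{8}$$

We repeatedly use an *extension argument*, as in [18]. Suppose $z,z'$ are chosen from the configuration in the time interval between them, and $z_\pm$ are deterministic points before and after it. Then
$$\tilde L(z_-,z_+)\ge\tilde L(z_-,z)+\tilde L(z,z')+\tilde L(z',z_+).$$
Given that configuration, the outer terms have the same laws as for deterministic $z,z'$.

The first task is to upgrade tightness to exponential moments.

**Lemma 4.** *Let $Y_t\ge0$, $\Gamma(t,\lambda)=\sup_{s\le t}Ee^{\lambda Y_s}$, and $r_0=(4/3)^{\beta/2}$. Suppose that $\Gamma(2,1)<\infty$ and*
$$Ee^{\lambda Y_t}\le C_*\,\Gamma(3t/4,r_0\lambda)^2\qquad(t\ge1,\ 0<\lambda\le t^{-\beta}).\tag{9}$$
*There is $\varepsilon_0>0$, depending only on $C_*$ and $\beta$, with the following property. If $P\{Y_t>x_0t^\beta\}\le\varepsilon_0$ for some $x_0$ and all $t\ge1$, then $\Gamma(t,ct^{-\beta})\le2$ for some $c>0$ and all $t\ge1$.*

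*Proof.* For small $c$ we have $\Gamma(2,c)\le2$. Let $t\ge2$ and suppose the claim holds up to $3t/4$. Then (9) gives $E\exp(r_0ct^{-\beta}Y_t)\le4C_*$. By Hölder's inequality
$$E\exp(ct^{-\beta}Y_t)\le e^{cx_0}+\varepsilon_0^{1-1/r_0}(4C_*)^{1/r_0}\le2$$
if $\varepsilon_0$ and $c$ are small. Induction on the range of $t$ completes the proof. ∎

We apply the lemma three times. First take $Y_t=(vt-h(t))^+$. Superadditivity gives (9) with $C_*=1$. Hence $Eh(t)\ge vt-Ct^\beta$ for all $t>0$.

Second take $Y_t=(h(t)-vt)^+$, with its function $\Gamma$. Let $\lambda\le2s^{-\beta}$. Let $B,B'$ be spatial cubes of side at most $\min(s,\sqrt{s/\lambda})/(2\sqrt d)$, with centers $y_B,y_{B'}$. Let $W(B,B')$ be the largest excess of a path from $B\times\{0\}$ to $B'\times[0,s]$. We claim that for all real $x$
$$P\{W(B,B')\ge x\}\le C\,\Gamma(3s/2,\lambda)\exp\big(-\lambda x-c\lambda|y_B-y_{B'}|^2/s\big).\tag{10}$$
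Stop at the first time at which such a path has excess at least $x$, and extend it to $z_-=(y_B,-s/4)$ and $z_+=(y_{B'},5s/4)$. By the strong Markov property and (8), the two extensions have conditional mean excess at least $-C/\lambda$. Jensen's inequality gives $Ee^{\lambda\tilde L(z_-,z_+)}\ge e^{\lambda x-C}P\{W\ge x\}$. Bounding the left side by (8) proves (10).

To verify (9), note that for $\lambda\le1/t$ its left side is bounded by (1). Otherwise cut the path at time $s=t/2$. Apply (10), with parameter $r_0\lambda$ and cubes of the largest allowed size, to the two independent halves. Integrating in $x$ and summing over the middle cube gives (9). So the upper tail also has an exponential moment on the scale $t^\beta$.

Now let $s\ge1$, $\lambda=cs^{-\beta}$, and use cubes of side $s^\xi/(2\sqrt d)$. Then $\Gamma\le2$ in (10). For a small $c_1>0$ put
$$X(B)=\sup\big\{\tilde L((y,0),(y',s'))+c_1|y'-y|^2/s:\ y\in B,\ y'\in\mathbb R^d,\ 0\le s'\le s\big\}.$$
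Summing (10) over $B'$ gives
$$P\{X(B)\ge xs^\beta\}\le Ce^{-cx}.\tag{11}$$
The same holds for the time reversed quantity $X^*(B)$. Consider a path of duration $s$ and range $U$ from $B$ to $B'$. Cutting it at its farthest point shows that
$$\text{its excess is at most }X(B)+X^*(B')-c_1U^2/s.\tag{12}$$

Third, let $h^\circ(t)$ be defined like $h(t)$, with paths confined to $|y|\le C_3t^\xi$. By (11), (12), and tightness, $P\{h^\circ(t)\ne h(t)\}$ is as small as we wish for large $C_3$, uniformly in $t\ge1$. Superadditivity still holds. So Lemma 4 applies to $Y_t^\circ=(vt-h^\circ(t))^+$.

We also need to control all steps of a long path at once. Fix $k\in\mathbb N$. At each of the times $0,s,\dots,ks$, and for every cube $B$ of a tiling of $\mathbb R^d$, require
$$X(B),\,X^*(B)\le Cs^\beta\big(1+|y_B|/(ks^\xi)\big).$$
This defines a decreasing event $G(s,k)$. For large $C$, (11) and Harris' inequality give $P(G(s,k))\ge e^{-Ck^D}$. Take a path from the origin made of $k$ steps of duration $s$, with ranges $U_i$ of mean $\bar U$. By (12), on $G(s,k)$,
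$$\text{excess of step }i\ \le\ -c_1U_i^2/s+Cs^\beta(1+\bar U/s^\xi).\tag{13}$$

**Lemma 5.** *Let $k\ge C$ be an integer. For all $t>0$,*
$$P\{h(t)\le vt-Ck^{1-\beta}t^\beta\}\le e^{-ck^D}.\tag{14}$$
*For $t\ge Ck$,*
$$P\{H(t)\le vt-ck^{1-\beta}t^\beta\}\ge e^{-Ck^D},\tag{15}$$
$$P\{H(t)\ge vt+Ck^{1-\beta}t^\beta\}\le e^{-k},\qquad P\{h(t)\ge vt+ck^{1-\beta}t^\beta\}\ge e^{-Ck}.\tag{16}$$

*Proof.* By (S) and compactness there is $c_0>0$ such that $P\{\pm(h(s)-vs)\ge c_0s^\beta\}\ge c_0$ for both signs and all large $s$. Put $s=t/k$, so that $ks^\beta=k^{1-\beta}t^\beta$. Superadditivity gives the second bound in (16). For the first, sum over the cubes visited at the times $s,2s,\dots,ks$. By (10) and independence, $E\exp(cs^{-\beta}(H(t)-vt))\le C^k$.

For (15) take cubes $B,B'$ of side $\varepsilon s^\xi$ at distance $O(s^\xi)$. Extend the best path from $B\times\{0\}$ to $B'\times\{s\}$ to the centers of the cubes at the times $-\varepsilon s$ and $(1+\varepsilon)s$. For small $\varepsilon$, the extensions lose more than $c_0s^\beta/2$ with probability at most $c_0/2$. For large $s$, the best excess between the two new endpoints is at most $-c_0s^\beta$ with probability at least $c_0$. So with probability at least $c_0/2$ all steps from $B$ to $B'$ have excess at most $-c_0s^\beta/2$.

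Distant $B'$ are controlled by (11). By Harris' inequality, with probability at least $c$ all steps from $B$ have excess at most $-cs^\beta$. On $G(s,k)$, (13) shows that a path of total excess at least $-ks^\beta$ stays within distance $Cks^\xi$ of the origin. Impose $G(s,k)$, and impose the preceding event for the $Ck^d$ cubes in this region in each of the $k$ time intervals. Harris' inequality gives (15).

For (14) we use many disjoint routes, as is done in the plane in [9]. We may assume $t\ge4k$, since otherwise the event is empty. For $j\ge1$ put
$$s_j=2^{-j}t,\quad k_j=\lceil2^{j\beta/2}k\rceil,\quad\tau_j=s_j/k_j,\quad r_j=\frac{k_j\tau_j^\xi}{4\sqrt d},\quad x_j=k_j\tau_j^\beta .$$
Then $\sum_jx_j\le Ck^{1-\beta}t^\beta$. Let $j_*$ be the last index with $\tau_j\ge1$. For $\omega\in[0,1]^d$ consider the polygon through the origin and the points $(r_j\omega,s_j)$, $j\le j_*$, continued symmetrically after time $t/2$. Its speed is at most $1/2$. We treat its first half.

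The initial piece loses at most $vs_{j_*}\le Cx_{j_*}$. For $j<j_*$, cut the piece between $s_{j+1}$ and $s_j$ into $k_j$ equal segments. Along each segment use the Lorentz boost of the confined problem $h^\circ$. It depends only on events in the time interval of the segment and within distance $C_3\tau_j^\xi$ of it. By (8) the loss on this piece is at most $Cx_j+Z_j(\omega)$, where $Z_j(\omega)$ is a sum of $k_j$ independent variables of the type $Y^\circ$.

Parameters $\omega$ at distance at least $C/k_j$ use disjoint regions. Write $\bar Z_j=\int Z_j(\omega)\,d\omega$ as an average over the translates of a grid of $m_j^d$ such parameters, with $m_j\ge ck_j$. Jensen's inequality and Lemma 4 give
$$E\exp(c\tau_j^{-\beta}m_j^d\bar Z_j)\le2^{k_jm_j^d}.$$
Hence $P\{\bar Z_j>Cx_j\}\le e^{-ck_j^D}$. Since $vt-h(t)$ is at most the loss averaged over $\omega$, summing over $j$ and both halves proves (14). ∎

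*Proof of Theorem 2.* Since $h\le H$, Lemma 5 and (1) give the tightness and the tail bounds in (a). Taking $k$ of order $t\delta^{1/(1-\beta)}$ in (14) and (15) gives $I(\delta)\asymp\delta^p$.

For (b) we start with the upper tails. Superadditivity gives $P\{\chi\ge k^{1-\beta}x\}\ge P\{\chi>x\}^k$. So the upper limit of $-x^{-1/(1-\beta)}\log P\{\chi>x\}$ is at most its infimum over $x>0$. The limit $c_+$ therefore exists, and it lies in $(0,\infty)$ by (a).

Extend the optimal path for $H(t)$ by a time $\varepsilon t$ to the nearest point of $t^\xi\mathbb Z^d$. With conditional probability at least $1/2$ this loses at most $C_\varepsilon t^\beta$. By (8), and by dominated convergence using the exponential moments,
$$P\{\chi'>x\}\le2\sum_{j\in\mathbb Z^d}P\{(1+\varepsilon)^\beta\chi\ge x-C_\varepsilon+c|j|^2\}.$$
Since $\varepsilon$ is arbitrary and $H\ge h$, the law $\chi'$ has the same constant $c_+$.

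For the lower tails, consider any sequence with $\delta\to0$ and $x=\delta t^{1-\beta}\to\infty$. Let $A=\{h(t)\le(v-\delta)t\}$ and $N=-\log P(A)$. By Lemma 5, $N\asymp x^p$. We show that along a subsequence (4) holds for every $\theta<1$. We use the rescaled units again.

The sequence is tame with $G=G(t/n,nK)$. Indeed, (13) becomes $\ell_i\le-c_1nu_i^2+o(1)(1+\bar u)$, where $\bar u$ is the mean range. By the Cauchy–Schwarz inequality, $n\sum u_i^2\ge(\sum u_i)^2/K$. If $\sum\ell_i\ge-K$, it follows that $\sum u_i$ and $n\sum u_i^2$ are at most $C_0K$, with $C_0$ independent of $n$. It also follows that $\sum\ell_i^+=o(K)$. This gives (3) for large $n$.

Let $\ell(z,z')$ be the maximal weight from $z$ to $z'$, and put $q(z,z')=v|y'-y|^2/(2(s'-s))$. Fix $n$ and consider times $s<s'$ in $[0,1]\cap\mathbb Z/n$. Let $A_n$ be the event that $A$ occurs, that
$$-C_1(s'-s)^\beta-1/n\le\ell(z,z')+q(z,z')\le1/n\tag{17}$$
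whenever both positions lie in $[-n,n]^d$, and that
$$\ell(z,z')\le1/n-c_1|y'-y|^2/(s'-s)\tag{18}$$
whenever one of them does. We claim that eventually $P(A_n)\ge P(A)/4$, for a constant $C_1$ independent of $n$.

Bound (18) holds with probability tending to one, by (11) applied to $O(x^{d/2})$ cubes. For deterministic endpoints, $\ell+q\to0$ in probability, because $\delta\to0$ and $x\to\infty$. The extension argument, with cubes of side $\varepsilon$ and extensions of duration $\varepsilon$, makes the upper bound in (17) uniform in the endpoints. These upper bounds define a decreasing event. By Harris' inequality its intersection with $A$ has probability at least $P(A)/2$.

It remains to show that the lower bound in (17) fails with probability $o(e^{-N})$. By (14), a deterministic pair has $\ell+q\ge-C_1(s'-s)^\beta-o(1)$ outside an event of probability $\exp(-c(C_1x)^p)$. This is $o(e^{-N})$ for large $C_1$.

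Join an arbitrary $z=(y,s)$ to a fixed finite grid through the points $(y_j,s+2^{-j})$, $j\ge j_0$, where $y_j\in2^{-j}\mathbb Z^d$ is nearest to $y$. Do the same backwards from $z'$. At level $j$ there are $O(2^{jd})$ possible segments. By (8) and (14), each has maximal weight at least $-C2^{-j}-C_12^{-j\beta/2}$, outside an event of probability $\exp(-c(C_12^{j\beta/2}x)^p)$. These probabilities add up to $o(e^{-N})$. For large $j_0$, the losses and the change in $q$ add up to less than $1/2n$. This proves the claim.

By superadditivity, $\varphi_n=\ell(0,\cdot)$ $0$-dominates all steps in $[-n,n]^d\times(0,1)$. On $A_n$ it is bounded on compact sets by (17). Let $z'$ lie in a compact set and let $r$ be a small multiple of $1/n$. By (18), an optimal path to $z'$ has at time $s'-r$ a position $y$ with $|y-y'|\le C\sqrt r$. By (17), $\varphi_n(z')$ is then within $C_1r^\beta+1/n$ of
$$\max_{y}\big[\varphi_n(y,s'-r)-q((y,s'-r),z')\big],$$
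where $y$ ranges over a fixed box. This maximum is $C/r$-Lipschitz in $y'$, which gives a modulus of continuity in space. For the optimal position $y$ we also have
$$\varphi_n(y',s'-r)-C_1r^\beta-1/n\le\varphi_n(z')\le\varphi_n(y,s'-r)+1/n,$$
which gives a modulus in time.

Lemma 3 now provides an $f$ of cost at most $N$. By (17), $f(0,s)\ge-C_1s^\beta$. Since $\varphi_n(0,1)\le-1$ on $A$, (17) also gives $f(0,1-s)\le-1+C_1s^\beta$. Thus Proposition 2 yields (4) for every $\theta<1$.

Finally we pass to the limit laws. Put $R(x)=-\log P\{\chi\le-x\}$, and define $R'$ likewise for $\chi'$. Let $c_-=\liminf R(x)/x^p$, which lies in $(0,\infty)$ by (a). Choose continuity points $x\to\infty$ of $R$ realizing this lower limit. Choose $x'$ realizing $\limsup R'(x')/x'^p$, with $x'/x\to\infty$. Put $K=\lceil(x'/\theta x)^{1/(1-\beta)}\rceil$.

Take $Kt$ from the sequence of times defining $\chi'$. We take it so large that $\delta=xt^{\beta-1}\to0$, that $N=R(x)+o(1)$, and that
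$$P\{H(Kt)\le vKt-x'(Kt)^\beta\}\le2e^{-R'(x')}.$$
Since $\theta\delta Kt\ge x'(Kt)^\beta$, (4) gives along a subsequence
$$R'(x')\le(2^d+o(1))K^DR(x)=(2^dc_-+o(1))(x'/\theta)^p.$$
Letting $\theta\to1$ we obtain $\limsup R'(x)/x^p\le2^dc_-$. The same argument with the first line of (4) gives $R(x)\sim c_-x^p$. By (2),
$$P\{\chi'<-x\}^2\le P\{\chi\le-2^{1-\beta}x\},$$
so that $\liminf R'(x)/x^p\ge2^{(1-\beta)p}c_-/2=2^dc_-$. ∎

In conclusion, for centrally symmetric islands the rate for slow growth is $2^d$ times larger on a flat substrate than for a droplet, in every dimension. For round islands, a limit law of the droplet as in (S) forces curved and flat growth to have distinct non-Gaussian distributions, with tails tied together by this factor. In $2+1$ dimensions the factor is four. It involves neither the growth velocity nor the unknown exponent $\beta$, and it could be tested by rare event simulations. We have not proved (S) for $d\ge2$. Stationary growth is not treated here, and neither are the simplex islands of [2], which lack the symmetry under time reflection.

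---

[1] M. Kardar, G. Parisi, and Y.-C. Zhang, Phys. Rev. Lett. **56**, 889 (1986).

[2] M. Prähofer and H. Spohn, Phys. Rev. Lett. **84**, 4882 (2000).

[3] J. Baik, P. Deift, and K. Johansson, J. Amer. Math. Soc. **12**, 1119 (1999).

[4] J. Baik and E. M. Rains, Duke Math. J. **109**, 205 (2001).

[5] T. Halpin-Healy, Phys. Rev. Lett. **109**, 170602 (2012).

[6] T. J. Oliveira, S. G. Alves, and S. C. Ferreira, Phys. Rev. E **87**, 040102 (2013).

[7] C. Monthus and T. Garel, J. Stat. Mech. P01008 (2008).

[8] T. Seppäläinen, Probab. Theory Relat. Fields **112**, 221 (1998); J.-D. Deuschel and O. Zeitouni, Combin. Probab. Comput. **8**, 247 (1999).

[9] S. Ganguly and M. Hegde, Probab. Theory Relat. Fields **186**, 221 (2023).

[10] N. R. Smith and B. Meerson, Phys. Rev. E **97**, 052110 (2018).

[11] J. Quastel and C. A. Rodriguez, arXiv:2611.31500.

[12] R. Basu, S. Ganguly, and A. Sly, Comm. Pure Appl. Math. **74**, 1577 (2021).

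[13] J. Verges, *Large deviation principle at speed $n^d$ for the random metric in first-passage percolation*, preprint (2024).

[14] B. Bollobás and G. Brightwell, Trans. Amer. Math. Soc. **324**, 59 (1991); for a survey see G. Brightwell and M. Luczak, arXiv:1510.05612.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Theorem 20.4.

[16] F. Pu, arXiv:2612.01117.

[17] S. Sheffield, *Random Surfaces*, Astérisque **304** (2005).

[18] R. Basu, V. Sidoravicius, and A. Sly, arXiv:1408.3464.
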